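# STABILITY OF THE LIMIT OF THE AVERAGED CQ ALGORITHM WITH DYNAMIC STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistent split feasibility problem in Hilbert space, we ask how the solution selected by the averaged CQ algorithm depends on the starting point. For the usual constant stepsizes the dependence is nonexpansive. We treat the dynamic stepsize, with averaging parameters of divergent sum and relaxation factors bounded away from 0 and 2. The weak limit is always a norm continuous function of the starting point. Under bounded linear regularity it is Hölder continuous on bounded sets, with an exponent of the order of the inverse square of the condition number. Under Hölderian type regularity with exponent $\tau<1$, its modulus of continuity on bounded sets is $O\big((\log\frac1\delta)^{-\frac{\tau}{2(1-\tau)}}\big)$. For every constant choice of the parameters these results are sharp: uniform continuity on bounded sets can fail in the first, and the other two orders are attained in $\mathbb R^{10}$. Moreover, the limits obtained from one line segment can fill a solution set of any prescribed finite dimension.

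**Keywords.** Split feasibility problem, Averaged CQ algorithm, Polyak stepsize, Modulus of continuity, Space-filling curve.

**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25, 90C31.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a nonzero bounded linear operator $A:H_1\to H_2$, and closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Ax\in Q.\tag{1.1}$$
Its solution set $S:=C\cap A^{-1}Q$ is assumed to be nonempty. The standard method for (1.1) is the CQ algorithm of Byrne [5], of which Xu [15] studied an averaged version. We consider the averaged method with the dynamic stepsize of López et al. [10], which is a stepsize of Polyak type [11]. The quotient $\frac00$ is read as $0$.

**Algorithm 1.1.** Starting from $x_0\in C$, compute
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big),\qquad 
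\beta_n=\frac{\rho_n\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2}.$$

The parameters are fixed independently of $x_0$. Throughout, they satisfy, for some $\sigma\in(0,1]$,
$$0\le\alpha_n\le1,\qquad \sum_n\alpha_n=\infty,\qquad \sigma\le\rho_n\le2-\sigma.\tag{1.2}$$

For $\alpha_n\equiv1$, weak convergence was proved in [10], and linear convergence under bounded linear regularity by Wang et al. [14]; see also Cegielski, Reich and Zalas [6]. Yu, Wang, Li and Zhou [16] introduced the bounded linear regularity property with exponent $\tau$ (Definition 2.1). For $\tau<1$ they proved that the iterates converge to a solution $x^*$, with
$$\|x_n-x^*\|=O\Big(\big(\textstyle\sum_{k<n}\alpha_k\beta_k\big)^{-p}\Big),\qquad p:=\frac{\tau}{2(1-\tau)}.\tag{1.3}$$
Their estimate has the same form for constant, vanishing and dynamic stepsizes.

If $S$ is not a singleton, the limit depends on the starting point. We write it as $\Pi(x_0)$ and ask: *how much can the computed solution change when the starting point changes by $\delta$?* For a constant stepsize in $(0,2/\|A\|^2)$ every iteration is nonexpansive, so the change is at most $\delta$. The dynamic iteration is not nonexpansive, and this argument is lost.

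The closest work concerns single steps or trajectories. Bauschke et al. [3] studied continuity and nonexpansiveness of one subgradient projection. Van den Doel and Ascher [8] examined the chaotic behaviour of adaptive gradient methods, and He et al. [9] showed that rounding errors can drive Polyak's method off a worst-case trajectory. We know of no earlier estimate for the limit map $\Pi$ of Algorithm 1.1.

Our answer is summarised below. Here $\gamma$ is the regularity constant, and the upper bounds hold on bounded sets.

| Assumption | Upper bound (Section 3) | Worst case (Section 4) |
|---|---|---|
| no regularity | $\Pi$ is norm continuous | not uniformly continuous on bounded sets |
| exponent $\tau<1$ | modulus $O\big((\log\frac1\delta)^{-p}\big)$ | this order is attained |
| exponent $\tau=1$ | Hölder exponent $\frac{\sigma\gamma^2}{2\Vert A\Vert^2+\sigma\gamma^2}$ | exponent $O(\gamma^2/\Vert A\Vert^2)$ |

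Thus the exponent $p$ in (1.3) is also the exact exponent of a logarithmic stability estimate. To determine the limit within $\varepsilon$, one may need of the order of $\varepsilon^{-1/p}$ *digits* of $x_0$, against $\log\frac1\varepsilon$ for a constant stepsize. Even for $\tau=1$, the restriction of $\Pi$ to a segment can be a space-filling curve whose image is all of $S$ (Theorem 4.3).

The examples exist for every constant choice of $\alpha_n$ and $\rho_n$, including the unaveraged algorithm. They depend on that choice and use special starting points. We make no claim about typical starting points, or about sharpness when $\alpha_n\to0$.

Section 2 collects notation and lemmas. The upper bounds are proved in Section 3, and the examples are constructed in Section 4.

## 2. Preliminaries

We write $\mathrm d_\Omega$ for the distance to a set $\Omega$, $\overline{\mathbf B(z,D)}$ for a closed ball, and $t_+:=\max\{t,0\}$. Put
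$$r(x):=\mathrm d_Q(Ax),\qquad \nabla_x:=A^*(I-P_Q)Ax,\qquad \beta(x):=\frac{r(x)^2}{\|\nabla_x\|^2},\qquad G(x):=\beta(x)\nabla_x .$$
Then $\beta_n=\rho_n\beta(x_n)$ and $x_{n+1}=T_nx_n$, where
$$T_nx:=(1-\alpha_n)x+\alpha_nP_C(x-\rho_nG(x)).$$
The function $r$ is convex and Lipschitz. With $w:=(I-P_Q)Ax$, the characterisation of $P_Q$ gives
$$\langle\nabla_x,x-y\rangle=\|w\|^2+\langle w,P_QAx-P_QAy\rangle+\langle w,P_QAy-Ay\rangle\ge r(x)\big(r(x)-r(y)\big).\tag{2.1}$$
Taking $y\in S$, we see that $r(x)>0$ implies $\nabla_x\ne0$. In that case $\beta(x)\ge\|A\|^{-2}$.

**Definition 2.1** ([16]). Let $0<\tau\le1$. The SFP (1.1) has the *bounded linear regularity property with exponent $\tau$* if each bounded set $B\subseteq C$ admits $\gamma>0$ with
$$\gamma\,\mathrm d_S(x)\le r(x)^\tau\qquad\forall x\in B.\tag{2.2}$$

The first lemma extends the usual Fejér inequality to comparison points outside $S$. It also shows that $\Pi$ is always defined as a weak limit.

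**Lemma 2.2.** *Let $\{x_n\}$ be generated by Algorithm 1.1, and put $e_n:=\alpha_n\beta_nr(x_n)^2$. Then*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\alpha_n\beta_nr(x_n)\big(2r(y)-\sigma r(x_n)\big)\qquad\forall y\in C.\tag{2.3}$$
*Moreover, $\sum_ne_n<\infty$, $r(x_n)\to0$, and $\{x_n\}$ converges weakly to a point $\Pi(x_0)\in S$. This point satisfies $\|\Pi(x_0)-z\|\le\|x_n-z\|$ for all $z\in S$ and all $n$.*

*Proof.* Since $P_C$ is nonexpansive and $\beta_n\|\nabla_{x_n}\|^2=\rho_nr(x_n)^2$, (2.1) yields
$$\|P_C(x_n-\beta_n\nabla_{x_n})-y\|^2\le\|x_n-y\|^2+\beta_nr(x_n)\big(2r(y)-(2-\rho_n)r(x_n)\big).$$
Convexity of $\|\cdot\|^2$ gives (2.3). Taking $y\in S$ shows that $\{x_n\}$ is Fejér monotone with respect to $S$ and that $\sum e_n<\infty$.

If some iterate lies in $S$, the sequence is constant from then on. Otherwise $\sum\alpha_n\beta_n=\infty$, so $\liminf r(x_n)=0$. Let $k(n)$ minimise $r(x_j)$ over $j\le n$. Then $k(n)\to\infty$ and $r(x_{k(n)})\to0$. Summing (2.3) with $y=x_{k(n)}$ from $k(n)$ to $n-1$ gives
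$$\|x_n-x_{k(n)}\|^2\le2\sum_{j\ge k(n)}e_j\to0 .$$
Hence $r(x_n)\to0$, and all weak cluster points lie in $S$. A sequence that is Fejér monotone with respect to $S$ and has all its weak cluster points in $S$ converges weakly [2, Theorem 5.5]. The last assertion follows from weak lower semicontinuity of the norm. □

The next lemma bounds the expansion of one iteration in terms of the stepsizes that appear in (1.3).

**Lemma 2.3.** *Each $T_n$ is continuous on $C$, and for $x,y\in C\setminus S$,*
$$\|T_nx-T_ny\|\le\Big(1+\alpha_n\rho_n\|A\|^2\sqrt{\beta(x)\beta(y)}\Big)\|x-y\|.\tag{2.4}$$

*Proof.* Write $(I-P_Q)Ax=r\nu$ and $(I-P_Q)Ay=r'\nu'$ with $r,r'>0$ and unit vectors $\nu,\nu'$. Put $a:=A^*\nu$ and $a':=A^*\nu'$. Then $\beta(x)=\|a\|^{-2}$ and $G(x)=ra/\|a\|^2$, and likewise for $y$. Expanding squares shows that
$$\|G(x)-G(y)\|=\frac{\|ra'-r'a\|}{\|a\|\,\|a'\|}\qquad\text{and}\qquad\|r\nu'-r'\nu\|=\|r\nu-r'\nu'\|.$$
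As $I-P_Q$ is nonexpansive,
$$\|ra'-r'a\|\le\|A\|\,\|r\nu-r'\nu'\|\le\|A\|^2\|x-y\|,$$
and (2.4) follows. Continuity is clear on $C\setminus S$. At $z\in S$ it follows from $T_nz=z$ and $\|T_nx-z\|\le\|x-z\|$. □

The remaining two lemmas are needed only in Section 4.

**Lemma 2.4.** *Let $\psi\ge0$ be a convex function on a Hilbert space such that $f:=\psi^2/2$ has an $\eta$-Lipschitz gradient, where $0<\eta\le1$. Then $\psi$ is $\sqrt\eta$-Lipschitz. If $\psi(v),\psi(v')>0$, then*
$$\psi(v)+\langle\nabla\psi(v),v'-v\rangle\le\psi(v')\Big(1-\tfrac12\|\nabla\psi(v)-\nabla\psi(v')\|^2\Big).\tag{2.5}$$

*Proof.* From $0\le f(v-\nabla f(v)/\eta)\le f(v)-\|\nabla f(v)\|^2/(2\eta)$ we get $\|\nabla\psi\|^2\le\eta$ wherever $\psi>0$. By convexity this gives the first assertion. Next,
$$\psi(v'+h)^2\le\psi(v')^2+2\psi(v')\langle\nabla\psi(v'),h\rangle+\|h\|^2 .$$
By convexity of $\psi$ and concavity of the square root,
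$$\psi(v)+\langle\nabla\psi(v),v'+h-v\rangle\le\psi(v'+h)\le\psi(v')+\langle\nabla\psi(v'),h\rangle+\frac{\|h\|^2}{2\psi(v')}.$$
Take $h=\psi(v')(\nabla\psi(v)-\nabla\psi(v'))$. □

The last lemma builds an SFP with prescribed dynamic steps. It is in the spirit of the convex interpolation conditions of Taylor, Hendrickx and Glineur [13].

**Lemma 2.5.** *Let $\varphi\ge0$ be convex and $1$-Lipschitz on $H_1$, with zero set $S_0\ne\emptyset$. Let $X\subseteq H_1\setminus S_0$ and $0<c\le1$. For each $x\in X$, let $\ell_x$ be an affine function with gradient $a_x$, where $\|a_x\|\le2$. Suppose that $\ell_x(x)\ge\varphi(x)$, that $\ell_x\le0$ on $S_0$, and that*
$$\ell_x(x')\le\big(1-c\|a_x-a_{x'}\|^2\big)\ell_{x'}(x')\qquad\forall x,x'\in X.\tag{2.6}$$
*Put $H_2:=H_1\times\mathbb R$ and $Ax:=(x,0)$. Then there is a closed convex set $Q\subseteq H_2$ such that $A^{-1}Q=S_0$, $r\ge\frac{\sqrt c}{16}\varphi$ on $H_1$, and*
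$$G(x)=\frac{\ell_x(x)}{\|a_x\|^2}\,a_x\qquad\forall x\in X .$$

*Proof.* Let $\mu:=\sqrt c/4$. For $x\in X$ define
$$\nu_x:=\Big(\mu a_x,-\sqrt{1-\mu^2\|a_x\|^2}\Big),\qquad y_x:=Ax-\mu\ell_x(x)\nu_x .$$
The $\nu_x$ are unit vectors. Since $\mu\|a_x\|\le\frac12$, we have $\|\nu_x-\nu_{x'}\|^2\le2\mu^2\|a_x-a_{x'}\|^2$. Hence $\langle\nu_x,\nu_{x'}\rangle\ge1-c\|a_x-a_{x'}\|^2$. Set
$$Q:=\{(\xi,t):t\ge\tfrac\mu2\varphi(\xi)\}\ \cap\ \bigcap_{x\in X}\{y:\langle\nu_x,y-y_x\rangle\le0\}.$$
For all $x'\in H_1$ we have $\langle\nu_x,Ax'-y_x\rangle=\mu\ell_x(x')$. It follows that $A^{-1}Q=S_0$. By (2.6), it also follows that
$$\langle\nu_x,y_{x'}-y_x\rangle=\mu\big(\ell_x(x')-\ell_{x'}(x')\langle\nu_x,\nu_{x'}\rangle\big)\le0\qquad\forall x,x'\in X.$$
If $y_x=(\xi,t)$, then $t\ge\frac{\sqrt3}2\mu\ell_x(x)$ and $\varphi(\xi)\le(1+2\mu^2)\ell_x(x)\le\frac98\ell_x(x)$. Thus $y_x\in Q$, and therefore $P_QAx=y_x$. So $r(x)=\mu\ell_x(x)$ and $\nabla_x=\mu^2\ell_x(x)a_x$, which gives the formula for $G$.

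Finally, for $x\in H_1$ and $(\xi,t)\in Q$,
$$\tfrac\mu2\varphi(x)\le t+\tfrac\mu2\|x-\xi\|\le2\|Ax-(\xi,t)\|.$$
Hence $r\ge\mu\varphi/4$. □

## 3. Continuity of the Limit of the Averaged CQ Algorithm

We begin without any regularity assumption, so the iterates need not converge strongly. As in the theory of almost-orbits (see [1]), the proof compares the tails of two trajectories. Here the trajectories are matched by their residuals instead of by time.

**Theorem 3.1.** *Assume (1.2). For every SFP (1.1) with $S\neq\emptyset$, the weak limit map $\Pi:C\to S$ is continuous with respect to the norm topologies.*

*Proof.* Let $\{x_n\}$ and $\{y_m\}$ start at $x$ and $y$, and let $e_n$ be as in Lemma 2.2 for $\{x_n\}$. We claim that, for every $N$,
$$\|\Pi(x)-\Pi(y)\|^2\le\|x_N-y_N\|^2+\frac4\sigma\sum_{n\ge N}e_n.\tag{3.1}$$
Start from the pair of indices $(n,m)=(N,N)$ and increase one index at a time, as follows.

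- If $\sigma r(y_m)\ge2r(x_n)$, increase $m$. By (2.3) for $\{y_m\}$ with comparison point $x_n$, the quantity $\|x_n-y_m\|^2$ does not increase.
- Otherwise, increase $n$. By (2.3) for $\{x_n\}$ with comparison point $y_m$, that quantity increases by at most $4e_n/\sigma$.

Along this path, $\|x_n-y_m\|^2$ never exceeds the right-hand side of (3.1).

If $n$ is eventually constant, then $r(x_n)=0$ because $r(y_m)\to0$, and so $x_n=\Pi(x)$. Similarly, if $m$ is eventually constant, then $y_m=\Pi(y)$. In every case $x_n-y_m$ converges weakly to $\Pi(x)-\Pi(y)$ along the path, and (3.1) follows.

Now fix $x$ and choose $N$ so that the series in (3.1) is small. By Lemma 2.3, $y_N\to x_N$ as $y\to x$. This proves the theorem. □

Under the regularity property, the continuity becomes quantitative. We balance the growth of a perturbation against the rate of convergence, a device familiar from the construction of Hölder retractions (see [4, Chapter 1]). The recursion for $\mathrm d_S(x_n)$ used below is the one behind [16, Theorem 3.1].

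**Theorem 3.2.** *Assume (1.2). Let $z\in S$ and $B:=C\cap\overline{\mathbf B(z,D)}$, and suppose that (2.2) holds on $B$. Let $x,y\in B$ with $0<\delta:=\|x-y\|<D$.*

(i) *If $0<\tau<1$, then*
$$\|\Pi(x)-\Pi(y)\|\le\sqrt{D\delta}+2\left(\frac{2\|A\|^2}{(1-\tau)\,\sigma\gamma^{2/\tau}\log(D/\delta)}\right)^{\frac{\tau}{2(1-\tau)}}.$$

(ii) *If $\tau=1$, then*
$$\|\Pi(x)-\Pi(y)\|\le5D\Big(\frac\delta D\Big)^{\vartheta},\qquad\vartheta:=\frac{\sigma\gamma^2}{2\|A\|^2+\sigma\gamma^2}.$$

*Proof.* The sequences $\{x_n\}$ and $\{y_n\}$ started at $x$ and $y$ remain in $B$. For the first one, put $d_n:=\mathrm d_S(x_n)$ and $t_n:=\sum_{k<n}\alpha_k\beta_k$. Let $t_n'$ be the corresponding sum for the second. Set $c:=\sigma\gamma^{2/\tau}$ and
$$R(t):=\begin{cases}\big((1-\tau)ct\big)^{-p},&\tau<1,\\ \sqrt e\,De^{-ct/2},&\tau=1,\end{cases}$$
with $R(0)=\infty$ if $\tau<1$. We first show that
$$d_n\le R(t_{n+1}).\tag{3.2}$$
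The index $n+1$ is needed because a single dynamic stepsize can be very large.

Assume $d_n>0$. By (2.2) and (2.3), for $k\le n$,
$$d_{k+1}^2\le d_k^2(1-a_k),\qquad a_k:=c\,\alpha_k\beta_k\,d_k^{2/\tau-2}.$$
In particular $a_k\le1$. If $\tau=1$, then $d_n\le De^{-ct_n/2}$ and $c(t_{n+1}-t_n)\le1$, which gives (3.2).

If $\tau<1$, then $2/\tau-2=1/p$, and for $k<n$,
$$d_{k+1}^{-1/p}\ge d_k^{-1/p}\Big(1+\frac{a_k}{2p}\Big)=d_k^{-1/p}+\frac{c\,\alpha_k\beta_k}{2p}.$$
Hence $ct_n\le2p\,d_n^{-1/p}$. Also $a_n\le1$ means $c\,\alpha_n\beta_n\le d_n^{-1/p}$. Adding these inequalities and using $2p+1=1/(1-\tau)$ gives (3.2). The same bound holds for $\{y_n\}$, with $t'_{n+1}$ in place of $t_{n+1}$.

Fix $t>0$. Let $N$ be the first index such that $x_N\in S$, or $y_N\in S$, or $\max\{t_{N+1},t'_{N+1}\}>t$. It is finite by (1.2), and $t_N,t_N'\le t$. By (2.4) and the arithmetic–geometric mean inequality,
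$$\|x_N-y_N\|\le\delta\exp\big(\|A\|^2(t_N+t_N')/2\big)\le\delta e^{\|A\|^2t}.$$
By (3.2), one of the two points, say $x_N$, lies within $R(t)$ of $S$. With $z':=P_Sx_N$, Lemma 2.2 yields
$$\|\Pi(x)-\Pi(y)\|\le\|x_N-z'\|+\|y_N-z'\|\le2R(t)+\delta e^{\|A\|^2t}.$$
For (i), take $t=\log(D/\delta)/(2\|A\|^2)$. For (ii), take $t=\log(D/\delta)/(\|A\|^2+c/2)$ and note that $2\sqrt e+1<5$. □

With $\alpha_n\equiv1$, both theorems apply to the dynamic CQ algorithm of [10].

## 4. Sharpness and Space-Filling Limits

In this section $\alpha_n\equiv\alpha\in(0,1]$, $\rho_n\equiv\rho\in(0,2)$ and $\lambda:=\alpha\rho$. All examples have $C=H_1$, $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$. Thus $\|A\|=1$, and Algorithm 1.1 reads
$$x_{n+1}=x_n-\lambda G(x_n).$$
We show that this single map can run gradient descent on several functions, switching between them according to the digits of the starting point. The use of digits follows the space-filling curves of Lebesgue and Schoenberg [12].

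Put $\bar\omega:=\lambda/(2-\lambda)$ and $J:=[\bar\omega/2,3\bar\omega/2]$. The map $F(\omega):=\lambda+(\lambda-1)\omega$ is a strict contraction fixing $\bar\omega$, so it sends $J$ into its interior. We can therefore fix $\eta=\eta(\lambda)$, with $0<\eta\le\min\{\frac12,\frac{\bar\omega}4\}$, such that
$$\varkappa\,(F(\omega)-t)\in J\quad\text{whenever}\quad\omega\in J,\quad0\le t\le\eta,\quad(1-\eta)^3\le\varkappa\le(1-\eta)^{-3}.\tag{4.1}$$

**Proposition 4.1.** *Let $k\ge2$, and let $\psi_0,\dots,\psi_{k-1}\ge0$ be convex functions on a Hilbert space $V$ with common zero set $Z\ne\emptyset$. Suppose that each $f_i:=\psi_i^2/2$ has an $\eta$-Lipschitz gradient, and that $\psi_i^2\le(1+\eta)\psi_j^2$ for all $i,j$. Then there is an SFP on $H_1=\mathbb R^{4k}\times V$ with the following properties.*

(i) *$S=\{0\}\times Z$, and $r(u,v)\ge\kappa\sqrt{\|u\|^2+\psi_0(v)^2}$ on $H_1$, where $\kappa>0$ depends only on $\lambda$ and $k$.*

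(ii) *Let $v_0\notin Z$, and let $\{i_n\}\subseteq\{0,\dots,k-1\}$ be any sequence with $i_0=0$. Start the algorithm at $(u_0,v_0)$, where*
$$u_0:=\sqrt{\bar\omega/2}\;\psi_0(v_0)\,(1,\theta,0,\dots,0),\qquad\theta:=\sum_{n\ge1}\frac{2i_n}{(2k-1)^n}\in[0,1].\tag{4.2}$$
*Then the $V$-components of the iterates satisfy $v_{n+1}=v_n-\nabla f_{i_n}(v_n)$ for all $n$.*

*Proof.* *Step 1: the intended iteration.* Split $\mathbb R^{4k}$ into $2k$ coordinate planes $E_{i,l}$, with $0\le i<k$ and $l\in\{0,1\}$. Let $E_{0,0}$ consist of the first two coordinates. A vector in one of these planes has *slope* $\theta$ if its two coordinates there are $(t,t\theta)$ with $t>0$. Let
$$\Theta_j:=\Big[\frac{2j}{2k-1},\frac{2j+1}{2k-1}\Big],\qquad\Theta:=\Theta_0\cup\dots\cup\Theta_{k-1}.$$
Let $X$ be the set of points $x=(u,v)$ with $v\notin Z$ such that $u$ lies in some $E_{i,l}$, has a slope $\theta\in\Theta$, and satisfies
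$$\omega:=\|u\|^2/\psi_i(v)^2\in J.$$

For such a point, write $\psi:=\psi_i(v)$ and $g:=\sqrt{\|u\|^2+\psi^2}$, and let $j$ be the index with $\theta\in\Theta_j$. Put $v^+:=v-\nabla f_i(v)$. Let $u^+\in E_{j,1-l}$ be the vector with slope $(2k-1)\theta-2j$ and
$$\|u^+\|^2=\lambda g^2-\|u\|^2-\|\nabla f_i(v)\|^2=\psi^2\big(F(\omega)-\|\nabla\psi_i(v)\|^2\big).\tag{4.3}$$
By Lemma 2.4 and (4.1), the right-hand side is at least $\bar\omega\psi^2/2$. Since $u\perp u^+$, the point $x^+:=(u^+,v^+)$ satisfies $\|x-x^+\|^2=\lambda g^2$.

Lemma 2.4 also gives $|\psi_i(v^+)-\psi|\le\eta\psi$. Hence $v^+\notin Z$, and $\psi^2/\psi_j(v^+)^2$ lies between $(1-\eta)^3$ and $(1-\eta)^{-3}$. By (4.1), $\|u^+\|^2/\psi_j(v^+)^2\in J$. Thus $x^+\in X$ whenever the new slope belongs to $\Theta$.

The point (4.2) lies in $X$, and the map $x\mapsto x^+$ shifts the digits of its slope. So its orbit stays in $X$ and has the $V$-components claimed in (ii). It remains to realise this map by Lemma 2.5.

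*Step 2: the affine functions.* Define
$$a_x:=\frac{x-x^+}{g},\qquad\ell_x(x'):=g+\langle a_x,x'-x\rangle,\qquad\varphi(u,v):=\tfrac12\sqrt{\|u\|^2+\psi_0(v)^2}.$$
Then $\|a_x\|^2=\lambda$. The function $\varphi$ is convex and $1$-Lipschitz, and $\ell_x(x)=g\ge\varphi(x)$. For any $x'=(u',v')$,
$$g\,\ell_x(x')=\langle u-u^+,u'\rangle+\psi\big(\psi+\langle\nabla\psi_i(v),v'-v\rangle\big).\tag{4.4}$$
By convexity of $\psi_i$, this shows that $\ell_x\le0$ on $\{0\}\times Z$.

*Step 3: verification of (2.6).* Let $x,x'\in X$, and use primes for the quantities attached to $x'$.

Suppose first that $u$ and $u'$ lie in different planes. Then $\langle u,u'\rangle=0$. Also $\langle u^+,u'\rangle\ge0$, because all coordinates are nonnegative. By (4.4),
$$\ell_x(x')\le\psi_i(v')\le\sqrt{1+\eta}\;\psi'\le\Big(\frac{1+\bar\omega/4}{1+\bar\omega/2}\Big)^{1/2}g'.$$
Since $\|a_x-a_{x'}\|^2\le8$, (2.6) holds with a constant depending only on $\lambda$.

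Suppose next that $u$ and $u'$ lie in the same plane $E_{i,l}$, so that $\langle u^+,u'\rangle=0$. Consider the unit vectors $\xi:=(u,\psi)/g$ and $\xi':=(u',\psi')/g'$. By (4.4) and (2.5),
$$\frac{\ell_x(x')}{g'}\le1-\frac12\|\xi-\xi'\|^2-\frac{\psi\psi'}{2gg'}\|\nabla\psi_i(v)-\nabla\psi_i(v')\|^2,$$
and $\psi\psi'/(gg')\ge(1+3\bar\omega/2)^{-1}$. It therefore suffices to show that, for points of $X$ with $u\in E_{i,l}$,
$$a_x=\Big(\frac ug-\frac{u^+}g,\ \frac\psi g\nabla\psi_i(v)\Big)$$
is a Lipschitz function of $(\xi,\nabla\psi_i(v))$, with a constant depending only on $\lambda$ and $k$.

Only the term $u^+/g$ needs attention. By (4.3), its squared length is
$$\lambda-\|u/g\|^2-(\psi/g)^2\|\nabla\psi_i(v)\|^2.$$
This is Lipschitz in those variables and is at least $\bar\omega/(2+3\bar\omega)$, so the length is Lipschitz too. The direction of $u^+$ is a Lipschitz function of $\theta\in\Theta$, because the intervals $\Theta_j$ are separated by gaps of length $1/(2k-1)$. Finally, $\theta$ is a Lipschitz function of $u/g$, whose first coordinate in $E_{i,l}$ has a positive lower bound depending only on $\lambda$. This proves (2.6) with $c=c(\lambda,k)$.

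Lemma 2.5 now gives (i), together with $x-\lambda G(x)=x-ga_x=x^+$ for all $x\in X$. □

Two functions suffice to show that the results of Section 3 are sharp. Write
$$\Omega(x,\delta):=\sup\{\|\Pi(y)-\Pi(x)\|:\|y-x\|\le\delta\}.$$

**Theorem 4.2.** *Let $\alpha_n\equiv\alpha\in(0,1]$ and $\rho_n\equiv\rho\in(0,2)$.*

(i) *For each $\tau\in(0,1)$ there are an SFP on $\mathbb R^{10}$ having the bounded linear regularity property with exponent $\tau$, a point $\bar x$ and a constant $c>0$ such that, for all small $\delta>0$,*
$$\Omega(\bar x,\delta)\ge c\,\big(\log\tfrac1\delta\big)^{-\frac{\tau}{2(1-\tau)}}.$$

(ii) *There is $M>0$, depending only on $\alpha\rho$, with the following property. For each sufficiently small $\gamma>0$ there are an SFP on $\mathbb R^{10}$ with $\|A\|=1$ and $\gamma\,\mathrm d_S\le r$ everywhere, a point $\bar x$ and a constant $c>0$ such that $\Omega(\bar x,\delta)\ge c\,\delta^{M\gamma^2}$ for all small $\delta>0$.*

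(iii) *There is a consistent SFP on a separable Hilbert space for which $\Pi$ is not uniformly continuous on some bounded set.*

*Proof.* *Step 1: the problem.* Let $0<\tau\le1$ and $q:=1/\tau$, and define $b\in(0,1)$ by $(1+2b)^q=1+\eta$. On $V=\mathbb R^2$ put
$$\phi_i(s,z):=\big(s_+^2+(-z)_+^2+i\,b\,(s-z)_+^2\big)^{1/2},\qquad i=0,1.$$
These functions are convex, and $\phi_0=\mathrm d_Z$ for the quadrant $Z:=\{s\le0\le z\}$. Moreover $\phi_0^2\le\phi_1^2\le(1+2b)\phi_0^2$.

Let $h(t):=t^q$ on $[0,1]$ and $h(t):=1+q(t-1)$ for $t\ge1$. Set
$$\psi_i:=\varepsilon\,h(\phi_i),\qquad0<\varepsilon\le\frac{\sqrt\eta}{3q}.$$
The $\psi_i$ are convex. Since $h(t)/t^q$ is nonincreasing, $\psi_0^2\le\psi_1^2\le(1+\eta)\psi_0^2$. The gradient of $f_i$ vanishes on $Z$, and outside $Z$
$$\nabla f_i=\varepsilon^2\,\pi(\phi_i)\,\nabla(\phi_i^2/2),\qquad\pi(t):=h(t)h'(t)/t .$$
The function $\pi$ is continuous and piecewise smooth on $(0,\infty)$, with $0<\pi\le q^2$ and $t|\pi'(t)|\le2q^2$. Also $\phi_i$ is $\sqrt3$-Lipschitz, and $\nabla(\phi_i^2/2)$ is $3$-Lipschitz with norm at most $\sqrt3\,\phi_i$. Hence $\nabla f_i$ is Lipschitz with constant $9q^2\varepsilon^2\le\eta$.

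Proposition 4.1 with $k=2$ gives an SFP on $\mathbb R^{10}$ with
$$r(u,v)\ge\kappa\varepsilon\sqrt{\|u\|^2+h(\mathrm d_Z(v))^2}.$$
It therefore has the regularity property with exponent $\tau$. For $\tau=1$, (2.2) holds everywhere with $\gamma=\kappa\varepsilon$.

*Step 2: the reference orbit.* Take $v_0=(1,0)$, and let $\bar x$ be the point (4.2) for $i_n\equiv0$. Its iterates have $v_n=(\bar s_n,0)$, where
$$\bar s_0=1,\qquad\bar s_{n+1}=\bar s_n\big(1-q\varepsilon^2\bar s_n^{\,2q-2}\big).\tag{4.5}$$
In particular, the $z$-coordinate of $\Pi(\bar x)$ is $0$.

*Step 3: the perturbed orbits.* For $N\ge1$, let $y^N$ be the point (4.2) with $i_n=0$ for $n<N$ and $i_n=1$ for $n\ge N$. Then
$$\|y^N-\bar x\|=\varepsilon\sqrt{\bar\omega/2}\;3^{1-N}.\tag{4.6}$$
Its iterates $v_n=(s_n,z_n)$ satisfy $v_N=(\bar s_N,0)$ and, for $n\ge N$,
$$s_{n+1}=s_n-\mu_n\big(s_n+b(s_n-z_n)_+\big),\qquad z_{n+1}=z_n+\mu_nb(s_n-z_n)_+ ,$$
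where $0<\mu_n\le q^2\varepsilon^2<\frac14$. Indeed, induction gives $s_n>0$ and $z_n\ge0$. The limit lies in $Z$, so $s_n\downarrow0$ and $z_n\uparrow z_\infty$.

We claim that $z_\infty\ge b\bar s_N/8$. This is clear if $z_\infty\ge\bar s_N/4$. Otherwise $s_n-z_n\ge s_n/2$ as long as $s_n\ge\bar s_N/2$. For these $n\ge N$,
$$z_{n+1}-z_n\ge\tfrac b4(s_n-s_{n+1}),$$
and summation proves the claim. Thus
$$\|\Pi(y^N)-\Pi(\bar x)\|\ge b\,\bar s_N/8.\tag{4.7}$$

*Step 4: conclusions.* Given a small $\delta$, take the least $N$ for which (4.6) is at most $\delta$. Then $N=\log_3\frac1\delta+O(1)$.

If $\tau<1$, then $2q-2=1/p$, and (4.5) shows that the increments of $\bar s_n^{\,-1/p}$ are bounded. So $\bar s_N\ge c'N^{-p}$ for some $c'>0$, and (4.7) gives (i).

If $\tau=1$, then $\bar s_N=(1-\varepsilon^2)^N\ge3^{-2\varepsilon^2N}$. This gives (ii) with $M=2/\kappa^2$.

For (iii), keep $q=1$. Apply Proposition 4.1 on $V=\ell^2(\mathbb N;\mathbb R^2)$ with
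$$\psi_i(v)^2:=\sum_{j\ge1}(\varepsilon/j)^2\phi_i(v^j)^2 .$$
Let $v_0$ equal $(1,0)$ in the $j$th block and $0$ elsewhere. Only that block of $v$ moves, and it moves as above with $\varepsilon/j$ in place of $\varepsilon$. By (4.6) and (4.7) with $N=1$, we obtain two starting points at distance $O(1/j)$ whose limits are at least $b/16$ apart. These points remain bounded as $j\to\infty$. □

With more functions, the digits of the starting point can steer the iterates to any solution.

**Theorem 4.3.** *Let $\alpha_n\equiv\alpha\in(0,1]$ and $\rho_n\equiv\rho\in(0,2)$. Let $K\subseteq\mathbb R^m$ be nonempty, compact and convex, and let $\delta>0$. There are an SFP on $\mathbb R^{9m+1}$, satisfying (2.2) globally with $\tau=1$, and a line segment $\Gamma$ of length at most $\delta$, such that*
$$\Pi(\Gamma)=S=\{0\}\times K .$$

*Proof.* Dilating $Q$ and $x_0$ by the same factor dilates all iterates. So we may assume that $K$ lies in the unit ball.

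*Step 1: the problem.* Put $V:=\mathbb R\times\mathbb R^m$, $Z:=\{0\}\times K$, $b:=\eta/4$ and
$$\chi(s,t):=\sqrt{s^2+t^2}-t .$$
The function $\chi$ is nonnegative, convex and $2$-Lipschitz. Its square is positively homogeneous of degree two and smooth away from the origin, so it has a Lipschitz gradient. For each of the $2m$ signed coordinate vectors $e$ of $\mathbb R^m$, define
$$\psi_e(s,z):=\varepsilon\Big(s^2+\mathrm d_K(z)^2+b\,\chi\big(s,4+\langle e,z\rangle\big)^2\Big)^{1/2}.$$
The term involving $\chi$ vanishes on $Z$. Hence
$$\varepsilon^2\mathrm d_Z^2\le\psi_e^2\le(1+\eta)\varepsilon^2\mathrm d_Z^2 .$$
For small $\varepsilon$, Proposition 4.1 applies with $k=2m$ and any numbering of the vectors $e$. It gives an SFP with $r\ge\kappa\varepsilon\,\mathrm d_S$.

*Step 2: one gradient step.* Suppose that $s>0$ and $\|z\|\le3$. Put $t:=4+\langle e,z\rangle\in[1,7]$ and $R:=\sqrt{s^2+t^2}$. The step with label $e$ is
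$$s^+=s\Big(1-\varepsilon^2\big(1+b\chi/R\big)\Big),\qquad z^+=\tilde z+L\,e,$$
where
$$\tilde z:=z-\varepsilon^2(z-P_Kz),\qquad L:=\frac{\varepsilon^2b\chi^2}{R}=\frac{\varepsilon^2b\,s^4}{R(R+t)^2}.$$
In particular $(1-2\varepsilon^2)s\le s^+\le(1-\varepsilon^2)s$. Let $W(s):=s^4/(1+s)^3$, which increases from $0$ to $\infty$. There are $c_1,c_2>0$, depending only on $b$, such that
$$c_1\varepsilon^2W(s)\le L\le c_2\varepsilon^2W(s),\qquad W(s^+)\ge(1-8\varepsilon^2)W(s).\tag{4.8}$$

Put $\zeta:=c_1/(16\sqrt m)$, and define $s_0$ by $\zeta W(s_0)=4$. Then take $\varepsilon$ so small that $8\varepsilon^2\le\frac12$ and $4\sqrt m\,c_2\varepsilon^2\le\zeta$. For $s\le s_0$, (4.8) gives
$$2\sqrt m\,L\le\tfrac12\zeta W(s)\le\min\{2,\zeta W(s^+)\}.\tag{4.9}$$

*Step 3: steering.* Let $v_0:=(s_0,0)$, and fix $z^*\in K$. We choose the labels so that
$$\|z_n-z^*\|\le\min\{2,\zeta W(s_n)\}\qquad\forall n\ge1.\tag{4.10}$$
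Note that $\|\tilde z-z^*\|\le\|z-z^*\|$, and that $\tilde z$ does not depend on the label.

The first label is prescribed. For that step, (4.9) gives $L\le1$, so $\|z_1-z^*\|\le2\le\zeta W(s_1)$.

Assume (4.10) for some $n$, so that $\|z_n\|\le3$. Put $E:=\|\tilde z_n-z^*\|$, and choose $e$ with $\langle e,z^*-\tilde z_n\rangle\ge E/\sqrt m$. Then
$$\|z_{n+1}-z^*\|^2\le E^2-2LE/\sqrt m+L^2 .$$
If $E<\sqrt m\,L$, then $\|z_{n+1}-z^*\|\le2\sqrt m\,L$, and (4.9) applies. If $E\ge\sqrt m\,L$, then
$$\|z_{n+1}-z^*\|\le E-\frac{L}{2\sqrt m}\le E-8\varepsilon^2\zeta W(s_n),$$
which is at most $\min\{2,\zeta W(s_{n+1})\}$ by (4.8) and the induction hypothesis. This proves (4.10). Since $s_n\to0$, we get $v_n\to(0,z^*)$.

Let $\Gamma$ be the segment traced by $(u_0,v_0)$ in (4.2) as $\theta$ runs over $[0,1]$. By Proposition 4.1(ii), the labels just chosen are realised by a point of $\Gamma$. As $z^*$ was arbitrary, $\Pi(\Gamma)=S$. Finally, $s_0$ does not depend on $\varepsilon$, so the length of $\Gamma$ is $O(\varepsilon)$ and can be made at most $\delta$. □

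**Remark 4.4.** The examples also show instability with respect to the data. Keep the starting point $x$ and replace $Q$ by $Q-Aw$, where $w\in H_1$. The solution set is merely translated by $-w$, while the limit becomes $\Pi(x+w)-w$. So in Theorem 4.2(i), a translation of $Q$ of size at most $\delta$ can move the computed solution by an amount of order $(\log\frac1\delta)^{-p}$.

**Remark 4.5.** For $C=H_1$ and $\alpha\rho=\frac12$, Algorithm 1.1 is gradient descent with the classical Polyak stepsize $f/\|\nabla f\|^2$ for $f=r^2/2$. In our examples $f$ is convex with a $1$-Lipschitz gradient. Theorems 4.2 and 4.3 therefore also apply to the minimiser selected by Polyak's method on smooth convex functions.
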